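# The Exact Error Exponents of Active Learning under Relabeling for Linear Probes and Histograms on Finite Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A query strategy can be evaluated by labeling its selected instances afresh and retraining on the new labels. This protocol underlies the recently proposed reflection criterion, but the best performance possible under it has been unknown. We determine all attainable zero-one error exponents on a finite pool with repeatable, independent labels. We assume positive label probabilities, unique Bayes labels, a small initial batch covering the pool, and a fixed-design exponent that is concave in the design. We verify concavity for ridge-regularized softmax regression, histogram classifiers, and empirical risk minimization under symmetric noise. The multi-stage planning problem then reduces to a one-stage min-max formula for the reflection score. A tempered form of reflection, which looks one batch ahead, reaches any attainable target exponents. Ordinary reflection with a fixed number of cycles can lose an arbitrarily large factor. For histograms with at least two bins, no strategy matches the oracle design on all distributions. The oracle formula becomes attainable when its Hellinger bin difficulty is replaced by a Jensen–Shannon difficulty, and no larger difficulty works for all numbers of bins.

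## 1 Introduction

In pool-based active learning, the labels seen so far determine which instances are annotated next. The best strategy is non-myopic. It solves a Bellman equation over all future labels, so neither the strategy nor its risk is usually available.

Anonymous (n.d.), hereafter RAL, propose *reflection* as a substitute. Reflection scores a batch by relabeling the entire selected set, called the *design*, under models drawn from the posterior and then retraining. Their App. A describes a matching way to evaluate any strategy: run it, discard the observed labels, and train on fresh labels of the final design. Under this *relabeling protocol*, no strategy beats the oracle design, which is chosen with knowledge of the true model. RAL compute the oracle's error exponent for histogram classifiers.

This leaves open what a strategy can achieve without knowing the model, and how close reflection comes. For cross-entropy, a short pilot stage suffices to match the oracle (Chaudhuri et al., 2015). Zero-one loss on a finite pool behaves differently. Its excess risk is exponentially small, so rare runs in which the labels mislead the strategy can dominate the expectation.

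We answer both questions at the level of error exponents. Under relabeling, each model must either be made implausible by the observed labels or be well served by the design, and these two effects add in the exponent. The resulting constraints are convex, which removes the need to plan ahead.

**Contributions**

Our results use the setting of Section 3.1: a fixed finite pool, repeatable independent labels with positive probabilities, unique Bayes labels, and a small initial batch covering the pool. The exponent results also need concavity (Assumption C), which Proposition 1 verifies for three model classes.

- **All attainable exponents.** One inequality characterizes the exponents that a single strategy can attain simultaneously over a model class (Theorem 2). For finite classes, it gives the exponent of the Bayes-optimal non-myopic policy.
- **The price of learning the design.** For histograms, RAL's posterior-averaged rate is the largest bin difficulty for which the oracle formula is attainable with every number of bins (Theorem 3). For binary linear probes with bounded logits, a dimension-free fraction of the oracle exponent is attainable (Proposition 4).
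- **An optimal one-batch criterion.** Given any attainable target exponents, reflection with a suitable temperature and prior reaches them as the number of cycles grows (Theorem 5). Without tempering, it can fall short by an arbitrarily large factor for every fixed number of cycles (Proposition 6).
- **A guarantee on the observed labels.** For every strategy, training on the observed labels retains at least half of the relabeled exponent (Proposition 7).

## 2 Related Work

**Oracle designs.** Chaudhuri et al. (2015) match the oracle design under cross-entropy in two stages. Setoudehtazangi & McLachlan (2026) obtain a pilot-based oracle guarantee for classification risk in regular parametric models. In the exponential regime, Glynn & Juneja (2004) derive the optimal static allocation for selecting the best of several populations. Li & Wan (2026) show that tracking this allocation can force a zero exponent.

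**Fixed-budget identification.** The closest work evaluates decisions made from the observed labels. For best-arm identification, Komiyama et al. (2022) bound the optimal exponent by a one-stage quantity whose attainability they leave open. They express the exact value as a limit of multi-stage games. Degenne (2023) and Goldberger (2026) give cases in which the static oracle cannot be matched, and Nitinawarat et al. (2013) bound the adaptive exponent for finitely many hypotheses. Binary histograms correspond to thresholding bandits (Locatelli et al., 2016), where Ouhamma et al. (2021) reach a quarter of a sub-Gaussian oracle exponent. Our converse uses the change of measure that is standard in this literature. The new point is that, under relabeling, the one-stage bound is attained.

**Myopic guarantees.** Chen et al. (2017) bound the label cost of a greedy Bayesian rule up to polylogarithmic and noise-dependent factors. Mussmann (2026) proves an approximation ratio for myopic design in linear regression. These bounds hold at finite budgets. Ours is asymptotic and concerns relabeled risk, but it loses no factor in the exponent.

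**Approachability.** Our achievability proof follows the idea behind Blackwell's (1956) theorem that a convex target can be approached if every fixed behavior of nature has a good response. Mannor & Tsitsiklis (2009) study the variant in which nature moves second, and Bernstein & Shimkin (2015) build algorithms from such responses. Our potential is an exponential-weights potential (Cesa-Bianchi & Lugosi, 2006) of the power-mean form used by Gallager (1965).

## 3 Active Learning under Relabeling

We first formalize the protocol and state the property of the training rule that we need. We then characterize the attainable exponents.

### 3.1 Setup and Formalization

Let $\mathcal X$ be a pool of $m$ instances and $\mathcal Y$ a set of $c\ge2$ labels. We write $\Delta_c$ for the probability simplex. A *label table* $q=(q_x)_{x\in\mathcal X}\in\Delta_c^m$ assigns a label distribution to each instance. Each model $\theta$ in a possibly infinite class $\Theta$ has a table $p_\theta$ with positive entries. As in RAL's formal model, an instance may be queried repeatedly and returns independent labels.

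The evaluation distribution $w$ has support $\mathcal E\subseteq\mathcal X$. We assume that each $\theta\in\Theta$ has a unique most likely label $\mathrm{clf}_\theta(x)$ at every $x\in\mathcal E$. We use the hard zero-one risk
$$R_\theta(h)=\sum_{x}w_x\mathbf 1\{h(x)\neq \mathrm{clf}_\theta(x)\}.$$
The excess stochastic zero-one risk lies within $\theta$-dependent constant factors of $R_\theta$, so it has the same exponents.

The training rule is a fixed deterministic function of the counts of instance-label pairs. A design is summarized by its counts $\nu\in\mathbb N^{\mathcal X}$, with size $|\nu|=\sum_x\nu_x$. We write $r_\theta(\nu)$ for the expected risk after training on fresh labels of $\nu$ drawn from $p_\theta$.

For budget $n$, every strategy starts by labeling each instance $n_0$ times. Here $n_0=n_0(n)$ is a fixed sequence with $n_0\to\infty$ and $n_0/n\to0$. This excludes designs on which a regularizer or a tie-breaking rule decides the output. A design is *admissible* if $\min_x\nu_x\ge n_0$ and $|\nu|\le n$. After the initial batch, a strategy may be fully sequential, randomized, and dependent on $n$. If $\nu$ is its final design, its *relabeled risk* and *exponent* are
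$$\mathcal R_\theta(n)=\mathbb E_\theta[r_\theta(\nu)],\qquad E_\theta=\liminf_{n\to\infty}-\frac1n\log\mathcal R_\theta(n).$$
A *profile* $\Gamma:\Theta\to[0,\infty)$ is *attainable* if one strategy satisfies $E_\theta\ge\Gamma(\theta)$ for all $\theta\in\Theta$. For nonnegative weights $\xi$, we write
$$\mathrm{KL}_\xi(q\|p)=\sum_x\xi_xD_{\mathrm{KL}}(q_x\|p_x).$$

### 3.2 Concave Design Exponents

**Assumption C.** For each $\theta\in\Theta$ there is a nonempty bounded set $\mathcal G_\theta\subset[0,\infty)^{\mathcal X}$ such that $G_\theta(\nu)=\inf_{g\in\mathcal G_\theta}\langle g,\nu\rangle$ satisfies
$$\max_{\nu\text{ admissible}}\big|\log r_\theta(\nu)+G_\theta(\nu)\big|=o(n).$$

The function $G_\theta$ is continuous, homogeneous and concave. In particular,
$$G_\theta(\nu+\nu')\ge G_\theta(\nu)+G_\theta(\nu').\tag{1}$$
The oracle design has exponent $G^\star_\theta=\max_{\xi\in\Delta_m}G_\theta(\xi)$.

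Let $\Delta^\circ$ be the set of positive distributions in $\Delta_c$ with a unique largest entry. For $\rho\in\Delta^\circ$ with largest entries $\rho_1>\rho_2$, RAL's difficulty is
$$\kappa(\rho)=-\log\big(1-(\sqrt{\rho_1}-\sqrt{\rho_2})^2\big).$$

**Proposition 1.** *Assumption C holds in each of the following cases.*

*(a) Linear probes. Let $p_\theta(y\mid x)\propto e^{\langle\theta,\phi(x,y)\rangle}$ for fixed features in $\mathbb R^d$. Training minimizes the total negative log-likelihood plus $\frac\gamma2\|\cdot\|^2$ over $\mathbb R^d$, with $\gamma>0$ fixed, and predicts a most likely label. Then*
$$G_\theta(\nu)=\inf_{\theta'\in\mathrm{Alt}(\theta)}\mathrm{KL}_\nu(p_{\theta'}\|p_\theta).$$
*Here $\mathrm{Alt}(\theta)\subset\mathbb R^d$ consists of the parameters that strictly prefer another label to $\mathrm{clf}_\theta(x)$ at some $x\in\mathcal E$.*

*(b) Histograms. Let the instances be bins, with $\mathcal E=\mathcal X$ and $\Theta=(\Delta^\circ)^m$. Training takes binwise majority votes. Then $G_\theta(\nu)=\min_x\nu_x\kappa(\theta_x)$.*

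*(c) Symmetric noise. Let $\Theta$ be a set of classifiers that do not all agree on $\mathcal E$. Under $h$, the label of $x$ is $h(x)$ with probability $\alpha\in(1/c,1)$ and is otherwise uniform over the other labels. Training minimizes the empirical error over $\Theta$. If $\kappa$ is the difficulty of this noise distribution, then*
$$G_h(\nu)=\kappa\min_{h'\in\Theta:\ h'|_{\mathcal E}\ne h|_{\mathcal E}}\ \sum_{x:\,h'(x)\ne h(x)}\nu_x.$$

The proof is given in App. A.

### 3.3 The Attainable Exponents

Suppose that a design $n\xi$ shows label frequencies $q$. Under $\theta$, this has probability about $e^{-n\mathrm{KL}_\xi(q\|p_\theta)}$, and the relabeled risk is about $e^{-nG_\theta(\xi)}$. Their product is the contribution of $\theta$ to the unnormalized reflection score. The following theorem shows that this score determines what any strategy can achieve.

**Theorem 2.** *Under Assumption C, a profile $\Gamma$ is attainable if and only if, for every table $q$, there is a $\xi\in\Delta_m$ with*
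$$\mathrm{KL}_\xi(q\|p_\theta)+G_\theta(\xi)\ge\Gamma(\theta)\qquad\text{for all }\theta\in\Theta.\tag{2}$$
*For the linear probes of Proposition 1(a), it suffices to check the tables $q=p_\vartheta$ with $\vartheta$ in the convex hull of $\Theta$.*

*If $\Theta$ is finite and $\pi$ is a prior with full support, the optimal Bayes risk $\inf\sum_\theta\pi(\theta)\mathcal R_\theta(n)$ over all strategies equals $e^{-nV+o(n)}$, where*
$$V=\min_q\ \max_{\xi\in\Delta_m}\ \min_{\theta\in\Theta}\big[\mathrm{KL}_\xi(q\|p_\theta)+G_\theta(\xi)\big].\tag{3}$$

In equation 2, the design is chosen after the label frequencies are revealed, and these frequencies never change. A real strategy must choose first and may face frequencies that drift during the run. Neither disadvantage affects the exponent. App. B gives the proof, using the strategy of Section 5.

## 4 The Price of Learning the Oracle Design

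We now use Theorem 2 to compare adaptive strategies with the oracle.

**Histogram classifiers.** The oracle exponent is $(\sum_x1/\kappa(\theta_x))^{-1}$ (RAL, Prop. 5). Let $\mathcal T\subset\Delta_c$ be the set of distributions whose largest entry occurs at least twice. Define
$$J(\rho,t)=D_{\mathrm{KL}}\Big(\rho\,\Big\|\,\frac{\rho+t}2\Big)+D_{\mathrm{KL}}\Big(t\,\Big\|\,\frac{\rho+t}2\Big),\qquad \kappa^{\mathrm{JS}}(\rho)=\min_{t\in\mathcal T}J(\rho,t).$$
Thus $\kappa^{\mathrm{JS}}$ is twice the Jensen–Shannon divergence to the nearest tie.

**Theorem 3.** *Consider the histogram model of Proposition 1(b). For $f:\Delta^\circ\to(0,\infty)$, let $\Gamma_f(\theta)=(\sum_x1/f(\theta_x))^{-1}$.*

*(a) For $f=\kappa^{\mathrm{JS}}$, the profile $\Gamma_f$ is attainable for every $m$.*

*(b) If $\Gamma_f$ is attainable for infinitely many $m$, then $f\le\kappa^{\mathrm{JS}}$ everywhere.*

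*(c) The oracle profile $\Gamma_\kappa$ is not attainable for any $m\ge2$.*

The proof is in App. C, where we also check that $\kappa^{\mathrm{JS}}$ equals the rate $\kappa^{\mathrm{Bayes}}$ of RAL's App. D at $\sigma=1$. RAL derive that rate to describe their Bayesian score. Theorem 3 shows that it also limits every adaptive strategy.

For two classes with margin $z=\rho_1-\rho_2$,
$$\kappa=\sum_{i\ge1}\frac{z^{2i}}{2i},\qquad \kappa^{\mathrm{JS}}=\sum_{i\ge1}\frac{1-2^{1-2i}}{2i-1}\cdot\frac{z^{2i}}{2i}.$$
Hence $\kappa^{\mathrm{JS}}<\kappa/2$. The ratio $\kappa^{\mathrm{JS}}/\kappa$ tends to $1/2$ for nearly tied bins and to $0$ for nearly noise-free bins. The oracle can spend few labels on a clean bin, while a learner must allow for a noisy bin that happened to look clean.

**Binary linear probes.** When the logits are bounded, the price of learning the design does not grow with the size of the problem.

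**Proposition 4.** *Consider Proposition 1(a) with $c=2$. Let $\Theta$ consist of the parameters whose log-odds lie in $[-H,H]$ on $\mathcal X$ and are nonzero on $\mathcal E$. Then $a_HG^\star_\theta$ is an attainable profile, for a constant $a_H>0$ that depends only on $H$.*

The proof is given in App. D.

## 5 From the Exponent Formula to a Query Strategy

We now give a criterion that attains the exponents of Theorem 2. We then show why it needs a temperature and what it guarantees on the observed labels.

### 5.1 Tempered Reflection

Fix a prior $\pi$ with finite support $\Theta_0\subseteq\Theta$, a profile $\Gamma$, and $\eta>0$. For labeled data $D=(X,Y)$ with design $\nu$, set
$$W_\theta(D)=e^{|\nu|\Gamma(\theta)}\,p_\theta(Y\mid X)\,r_\theta(\nu),\qquad \Psi(D)=\Big(\sum_{\theta\in\Theta_0}\pi(\theta)W_\theta(D)^\eta\Big)^{1/\eta}.$$
Write $\oplus$ for concatenation. *Tempered reflection* selects a batch of size $b$ by
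$$\operatorname*{arg\,min}_{B\in\mathcal X^b}\ \sum_{Z\in\mathcal Y^b}\Psi\big(D\oplus(B,Z)\big).\tag{4}$$

For $\eta=1$ and $\Gamma=0$, the labels $Z$ sum out and equation 4 is exactly RAL's criterion. For $\eta<1$, the power mean is concave, so a batch is also rewarded when its labels tell the models apart.

The minimization can be replaced by an *explicit batch*. Let $Q(\theta)\propto\pi(\theta)W_\theta(D)^\eta$ and form the geometric mean
$$\lambda_x(y)\propto\exp\big(\mathbb E_{\theta\sim Q}\log p_\theta(y\mid x)\big).\tag{5}$$
Then solve the concave program
$$\max_{\xi\in\Delta_m}\ \min_{\theta\in\Theta_0}\big[\mathrm{KL}_\xi(\lambda\|p_\theta)+G_\theta(\xi)-\Gamma(\theta)\big],\tag{6}$$
and choose integer batch counts $\beta_x\ge\lfloor b\xi_x\rfloor$ that sum to $b$. In cases (b) and (c) of Proposition 1, equation 6 is a linear program.

**Theorem 5.** *Let Assumption C hold. Let $M$ be the largest value of $-\log p_\theta(y\mid x)$ over $\theta\in\Theta_0$, $x$ and $y$. Let $V_0$ be the infimum of equation 6 over all tables $\lambda$. After the initial batch, run $k$ cycles with*
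$$b=\Big\lfloor\frac{n-mn_0}{k}\Big\rfloor,\qquad \eta=\frac4{M^2b},$$
*using equation 4 or the explicit batch. For fixed $k$ and every $\theta\in\Theta_0$,*
$$E_\theta\ge\Gamma(\theta)+V_0-\frac{M^2}{4k}\log\frac1{\pi(\theta)}.\tag{7}$$
*The last term disappears if $k\to\infty$ slowly enough with $n$. If $r_\theta$ is replaced by $e^{-G_\theta}$ in $W_\theta$, it disappears whenever $k\to\infty$ and $b\to\infty$.*

For finite $\Theta=\Theta_0$, the choice $\Gamma=0$ gives the Bayes-optimal exponent $V$, and the strategy need not know $V$. For an arbitrary class, App. B.4 shows that the profile of any strategy is matched by tempered reflection with that profile as its target and a slowly growing $\Theta_0$.

### 5.2 Why Tempering Is Needed

Ordinary reflection gives no credit to a query whose only use is to reveal which design is needed.

**Proposition 6.** *For every $K\ge2$, there is a class of $2K$ classifiers as in Proposition 1(c) with $V\ge\kappa/2$ and the following property. For every full-support prior and every fixed number of equal cycles, reflection with $\eta=1$ and $\Gamma=0$ has $\min_\theta E_\theta\le\kappa/K$.*

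The construction is given in App. E.1.

### 5.3 Training on the Observed Labels

Let $\mathcal R^{\mathrm{obs}}_\theta(n)$ be the expected risk of the classifier trained on the labels that the strategy actually saw.

**Proposition 7.** *In the setting of Section 3.1, every strategy satisfies*
$$\mathcal R^{\mathrm{obs}}_\theta(n)^2\le(n+1)^{mc}\,\mathcal R_\theta(n).$$

A relabeled exponent $E_\theta$ therefore gives an observed exponent of at least $E_\theta/2$. The square root is familiar from decoupling inequalities (de la Peña & Giné, 1999). App. E.2 gives a direct proof.

## 6 Conclusion

On finite pools with concave design exponents, the reflection score determines every error exponent attainable under relabeling. Tempering turns this score into an exponent-optimal strategy that looks one batch ahead. For histograms, it identifies the Jensen–Shannon rate as the bin difficulty that a learner can attain.

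The results are asymptotic in the budget, rely on repeated labeling, and have not been tested empirically. We have not determined the optimum for nonconcave design exponents or for training on the observed labels.

## References

Anonymous. Reflection as a criterion for active learning. Manuscript under double-blind review, n.d.

Andrey Bernstein and Nahum Shimkin. Response-based approachability with applications to generalized no-regret problems. *Journal of Machine Learning Research*, 16:747–773, 2015.

David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Kamalika Chaudhuri, Sham M. Kakade, Praneeth Netrapalli, and Sujay Sanghavi. Convergence rates of active learning for maximum likelihood estimation. In *Advances in Neural Information Processing Systems*, 2015.

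Yuxin Chen, S. Hamed Hassani, and Andreas Krause. Near-optimal Bayesian active learning with correlated and noisy tests. In *Artificial Intelligence and Statistics*, 2017.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Rémy Degenne. On the existence of a complexity in fixed budget bandit identification. In *Conference on Learning Theory*, 2023.

Víctor H. de la Peña and Evarist Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

Robert G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11(1):3–18, 1965.

Peter Glynn and Sandeep Juneja. A large deviations perspective on ordinal optimization. In *Winter Simulation Conference*, 2004.

Motti Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

Junpei Komiyama, Taira Tsuchiya, and Junya Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *Advances in Neural Information Processing Systems*, 2022.

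Zaile Li and Yuchen Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

Andrea Locatelli, Maurilio Gutzeit, and Alexandra Carpentier. An optimal algorithm for the thresholding bandit problem. In *International Conference on Machine Learning*, 2016.

Shie Mannor and John N. Tsitsiklis. Approachability in repeated games: Computational aspects and a Stackelberg variant. *Games and Economic Behavior*, 66(1):315–325, 2009.

Stephen Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

Sirin Nitinawarat, George K. Atia, and Venugopal V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10):2451–2464, 2013.

Reda Ouhamma, Rémy Degenne, Pierre Gaillard, and Vianney Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *Advances in Neural Information Processing Systems*, 2021.

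Fariborz Setoudehtazangi and Geoffrey J. McLachlan. Risk-optimal active learning with informative abstention. arXiv:2611.24986, 2026.

## A Derivation of the Design Exponents

We prove Proposition 1 using two known facts.

The first is the method of types (Cover & Thomas, 2006, Ch. 11). There are at most $(n+1)^{mc}$ count arrays with at most $n$ labels. On a fixed design $\nu$, the array with frequencies $q$ has probability between $(n+1)^{-mc}e^{-\mathrm{KL}_\nu(q\|p_\theta)}$ and $e^{-\mathrm{KL}_\nu(q\|p_\theta)}$.

The second is the projection computed in RAL's App. B.1. Let $\rho\in\Delta^\circ$ have top class $1$, and let $y\ne1$. The minimum of $D_{\mathrm{KL}}(t\|\rho)$ over $\{t_y\ge t_1\}$ is $-\log(1-(\sqrt{\rho_1}-\sqrt{\rho_y})^2)$. The minimizer replaces $\rho_1$ and $\rho_y$ by $\sqrt{\rho_1\rho_y}$ and normalizes. The value is smallest for a second most likely class, whose minimizer lies in $\mathcal T$. Consequently,
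$$\kappa(\rho)=\min_{t\in\mathcal T}D_{\mathrm{KL}}(t\|\rho).\tag{8}$$

### A.1 Linear Probes

Let $\mathcal G_\theta$ consist of the vectors $(D_{\mathrm{KL}}(p_{\theta',x}\|p_{\theta,x}))_x$ with $\theta'\in\mathrm{Alt}(\theta)$. This set is bounded because $p_\theta$ is positive. It is nonempty because $-\theta\in\mathrm{Alt}(\theta)$.

For an array with frequencies $q$, put $F(\vartheta)=\mathrm{KL}_\nu(q\|p_\vartheta)$. This is the negative log-likelihood up to a constant, so the trained parameter satisfies $\nabla F(\hat\theta)=-\gamma\hat\theta$.

*Upper bound on $r_\theta$.* The Bregman divergence of a log-partition function is a KL divergence. Therefore
$$F(\theta)=F(\hat\theta)+\langle\nabla F(\hat\theta),\theta-\hat\theta\rangle+\mathrm{KL}_\nu(p_{\hat\theta}\|p_\theta)\ge\mathrm{KL}_\nu(p_{\hat\theta}\|p_\theta)-\frac\gamma4\|\theta\|^2.$$
If the trained classifier errs on $\mathcal E$, then $\hat\theta-\delta\theta\in\mathrm{Alt}(\theta)$ for all $\delta>0$. By continuity, $\mathrm{KL}_\nu(p_{\hat\theta}\|p_\theta)\ge G_\theta(\nu)$. Summing over these arrays gives
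$$r_\theta(\nu)\le(n+1)^{mc}e^{-G_\theta(\nu)+\gamma\|\theta\|^2/4}.$$

*Lower bound on $r_\theta$.* Fix $\delta>0$. Choose a finite set $A\subset\mathrm{Alt}(\theta)$ whose vectors form a $\delta$-net of $\mathcal G_\theta$ in the maximum norm. For every admissible $\nu$, some $\theta'\in A$ then has $\mathrm{KL}_\nu(p_{\theta'}\|p_\theta)\le G_\theta(\nu)+\delta n$.

Choose an array with $|q_x(y)-p_{\theta'}(y\mid x)|\le1/\nu_x$ for all $x,y$. Bounding KL by the $\chi^2$ divergence gives $F(\theta')=O(1)$, uniformly in $\nu$ and $\theta'\in A$. Hence
$$F(\hat\theta)\le F(\theta')+\frac\gamma2\|\theta'\|^2=O(1).$$
It follows that $D_{\mathrm{KL}}(q_x\|p_{\hat\theta,x})=O(1/n_0)$ for every $x$. By Pinsker's inequality, $p_{\hat\theta}-p_{\theta'}\to0$ uniformly, so the trained classifier errs on $\mathcal E$ for large $n$.

By uniform continuity, $\mathrm{KL}_\nu(q\|p_\theta)=\mathrm{KL}_\nu(p_{\theta'}\|p_\theta)+o(n)$. This one array therefore gives $r_\theta(\nu)\ge e^{-G_\theta(\nu)-\delta n-o(n)}$. Since $\delta$ was arbitrary, (a) follows.

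### A.2 Histograms and Symmetric Noise

For (b), Sanov's theorem and the projection above show that the vote in bin $x$ errs with probability $e^{-\nu_x\kappa(\theta_x)+o(\nu_x)}$. Since $n_0\le\nu_x\le n$, summing over the bins proves the claim.

For (c), empirical risk minimization coincides with maximum likelihood. The label distributions for two different correct labels have Bhattacharyya coefficient $\sum_y\sqrt{p(y)p'(y)}=e^{-\kappa}$. Let $d=\sum_{x:h'(x)\ne h(x)}\nu_x$. Markov's inequality for the square root of the likelihood ratio shows that, under $h$, the rival $h'$ is at least as likely as $h$ with probability at most $e^{-\kappa d}$. A union bound gives the upper bound on $r_h$.

Conversely, training returns $h'$ whenever $h'(x)$ is the unique most frequent label at every $x$. By Sanov's theorem and independence, this event has probability $e^{-\kappa d+o(n)}$. □

## B Derivation of the Attainable Exponents

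The proof of Theorems 2 and 5 has four steps. We show that equation 2 is necessary, bound the potential over one cycle, iterate this bound, and pass to infinite classes.

### B.1 Necessity

Suppose that equation 2 fails at $q$. Put $F_\theta(\xi)=\mathrm{KL}_\xi(q\|p_\theta)+G_\theta(\xi)$. The open sets $\{\xi:F_\theta(\xi)<\Gamma(\theta)\}$ cover $\Delta_m$. By compactness, there are a finite $\Theta_1\subseteq\Theta$ and $\delta>0$ such that every $\xi$ has some $\theta\in\Theta_1$ with $F_\theta(\xi)\le\Gamma(\theta)-3\delta$.

Run any strategy with labels drawn from $q$, and let
$$\Lambda_\theta=\sum_t\log\frac{q_{x_t}(y_t)}{p_\theta(y_t\mid x_t)}.$$
The difference $\Lambda_\theta-\mathrm{KL}_\nu(q\|p_\theta)$ is a sum of at most $n$ bounded martingale increments. By Azuma's inequality, for large $n$ it is at most $n\delta$ for all $\theta\in\Theta_1$ with probability at least $1/2$.

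Also $F_\theta(\nu)\le nF_\theta(\nu/|\nu|)$. Hence, for some $\theta\in\Theta_1$, the event
$$\Omega=\{\Lambda_\theta+G_\theta(\nu)\le n(\Gamma(\theta)-2\delta)\}$$
has probability at least $1/(2|\Theta_1|)$ under $q$. A change of measure and Assumption C give
$$\mathcal R_\theta(n)\ge\mathbb E_q\big[e^{-\Lambda_\theta}r_\theta(\nu)\mathbf 1_\Omega\big]\ge e^{-n(\Gamma(\theta)-\delta)}\tag{9}$$
for all $n$ beyond a threshold that does not depend on the strategy. Some $\theta\in\Theta_1$ occurs for infinitely many $n$, so $\Gamma$ is not attainable.

### B.2 One Cycle

To cover both versions of the strategy, define $W_\theta$ with a positive function $s_\theta$ in place of $r_\theta$. Suppose that $|\log s_\theta+G_\theta|\le\varepsilon$ on admissible designs for all $\theta\in\Theta_0$. We may take $\varepsilon=o(n)$ for $s_\theta=r_\theta$, and $\varepsilon=0$ for $s_\theta=e^{-G_\theta}$. Let $L$ bound the entries of all vectors in $\mathcal G_\theta$, $\theta\in\Theta_0$.

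**Lemma 8.** *Let $\eta=4/(M^2b)$. Suppose that the value of equation 6 is at least $v$ for every geometric mean $\lambda$ as in equation 5. If $D$ has an admissible design $\nu$ with $|\nu|\le n-b$, then the explicit batch $B$ satisfies*
$$\sum_Z\Psi\big(D\oplus(B,Z)\big)\le\Psi(D)\,e^{-bv+\tau},\qquad \tau=2\varepsilon+m(M+L)+mc\log(b+1).$$

*Proof.* We have $\beta_x\ge b\xi_x-1$ and $0\le D_{\mathrm{KL}}(\lambda_x\|p_{\theta,x})\le M$. Hence, for all $\theta\in\Theta_0$,
$$\mathrm{KL}_\beta(\lambda\|p_\theta)+G_\theta(\beta)\ge b(\Gamma(\theta)+v)-m(M+L).\tag{10}$$

Fix labels $Z$ with frequencies $q$, setting $q_x=\lambda_x$ if $\beta_x=0$. Write $\lambda(Z\mid B)$ for their probability under the table $\lambda$. Then
$$p_\theta(Z\mid B)=\lambda(Z\mid B)\,e^{-\mathrm{KL}_\beta(\lambda\|p_\theta)+U_\theta},\qquad U_\theta=\sum_x\beta_x\Big\langle q_x-\lambda_x,\ \log\frac{p_{\theta,x}}{\lambda_x}\Big\rangle.$$
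By equation 1, $s_\theta(\nu+\beta)\le s_\theta(\nu)e^{-G_\theta(\beta)+2\varepsilon}$. Combining these two facts with equation 10 gives
$$\frac{\Psi(D\oplus(B,Z))}{\Psi(D)}\le e^{-bv+2\varepsilon+m(M+L)}\,\lambda(Z\mid B)\,\big(\mathbb E_Q\,e^{\eta U_\theta}\big)^{1/\eta}.\tag{11}$$

By equation 5, the vector $\mathbb E_Q\log(p_{\theta,x}/\lambda_x)$ is constant across labels, so $\mathbb E_QU_\theta=0$. Since $\log p_\theta(y\mid x)\in[-M,0]$, the values $U_\theta$ lie in an interval of length $2A$, where $A=M\sum_x\beta_x\mathrm{TV}(q_x,\lambda_x)$ and $\mathrm{TV}$ is total variation distance. Hoeffding's lemma, Cauchy–Schwarz and Pinsker's inequality give, in this order,
$$\frac1\eta\log\mathbb E_Q\,e^{\eta U_\theta}\le\frac{\eta A^2}2\le\frac{\eta M^2b}2\sum_x\beta_x\mathrm{TV}(q_x,\lambda_x)^2\le\mathrm{KL}_\beta(q\|\lambda).$$

The product of the last two factors in equation 11 is therefore at most
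$$\lambda(Z\mid B)\,e^{\mathrm{KL}_\beta(q\|\lambda)}=q(Z\mid B).$$
These probabilities sum to at most one over the sequences $Z$ with given frequencies $q$. There are at most $(b+1)^{mc}$ possible $q$, which proves the claim. □

### B.3 Proof of Theorem 5

Lemma 8 applies with $v=V_0$. Its bound also holds for the minimizer of equation 4. Since $\Psi\le\sum_\theta W_\theta$, the sum of $\Psi$ over all labelings of the initial batch is at most
$$|\Theta_0|\exp\big(mn_0\max_{\Theta_0}\Gamma+\varepsilon\big)=e^{o(n)}.$$
Applying the lemma $k$ times gives
$$\sum_{D_k}\Psi(D_k)\le e^{-kbv+k\tau+o(n)},$$
where the sum runs over all label histories of the strategy.

For each $\theta\in\Theta_0$, we have $\Psi\ge\pi(\theta)^{1/\eta}W_\theta$. By Assumption C,
$$\sum_{D_k}W_\theta(D_k)\ge e^{kb\Gamma(\theta)}\,\mathbb E_\theta[s_\theta(\nu)]\ge e^{kb\Gamma(\theta)-o(n)}\,\mathcal R_\theta(n).$$
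Therefore
$$\log\mathcal R_\theta(n)\le-kb(\Gamma(\theta)+v)+\frac{M^2b}4\log\frac1{\pi(\theta)}+k\tau+o(n).$$

If $b\to\infty$ and $k\varepsilon=o(n)$, then $kb/n\to1$ and $k\tau=o(n)$. These conditions hold for fixed $k$, for slowly growing $k$, and whenever $\varepsilon=0$ and $b\to\infty$. Dividing by $n$ proves all three claims. □

### B.4 Sufficiency

Assume equation 2. For every finite $\Theta_0$, the argument above applies with $v=0$ and gives a strategy that attains $\Gamma$ on $\Theta_0$. It uses equation 2 only at geometric means. For linear probes, these are the tables $p_\vartheta$ with $\vartheta=\mathbb E_Q\theta$, so the restricted condition in Theorem 2 suffices.

Choose $\theta_1,\theta_2,\ldots$ such that the pairs $(p_{\theta_i},\Gamma(\theta_i))$ are dense among all pairs $(p_\theta,\Gamma(\theta))$. For each $N$, the strategy for $\{\theta_1,\dots,\theta_N\}$ satisfies $\mathcal R_{\theta_i}(n)\le e^{-n(\Gamma(\theta_i)-1/N)}$ for all $i\le N$ and all $n$ beyond some $n_N$. Take $n_N$ strictly increasing and use this strategy for $n_N\le n<n_{N+1}$. The combined strategy attains $\Gamma$ at every $\theta_i$.

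Now fix $\theta\in\Theta$ and a small $\delta>0$. Choose $\theta_i$ with $|\log(p_\theta/p_{\theta_i})|\le\delta$ entrywise and $|\Gamma(\theta)-\Gamma(\theta_i)|\le\delta$. The Bayes labels are unique, so $R_\theta=R_{\theta_i}$ if $\delta$ is small enough. The protocol draws at most $2n$ labels, observed and fresh, which gives $\mathcal R_\theta(n)\le e^{2n\delta}\mathcal R_{\theta_i}(n)$. Thus $E_\theta\ge\Gamma(\theta)-3\delta$, and $\Gamma$ is attainable.

Finally, let $\Theta$ be finite. Theorem 5 with $\Gamma=0$ bounds the optimal Bayes risk by $e^{-nV+o(n)}$. Equation 9, applied to any constant profile larger than $V$, gives the matching lower bound. This proves Theorem 2. □

## C Derivation of the Histogram Rates

We first prove a divergence inequality for a single bin and then use it to verify equation 2.

### C.1 A Single-Bin Inequality

**Lemma 9.** *Let $s\in(0,1)$, $w_1,w_2\in(0,2)$ and $u_i=\log(2-w_i)$. Then*
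$$(1-su_2)^{-(1-s)/s}+w_1^sw_2^{1-s}+su_1\le2.$$

*Proof.* The left side equals $2+T-S_1-S_2$, where
$$T=(1-s)\int_0^{u_2}\big[(1-sz)^{-1/s}-e^z\big]\,dz,$$
$$S_1=sw_1+(1-s)w_2-w_1^sw_2^{1-s}\ge0,\qquad S_2=s(1-w_1-u_1)\ge0.$$
The integrand is nonnegative, so the claim holds if $u_2\le0$.

Assume $u_2>0$, that is, $w_2<1$. The left side is concave in $w_1$, with positive derivative at $w_1=w_2$ and negative derivative at $w_1=1$. We may therefore assume $w_2\le w_1\le1$.

As a function of $w_2\in(0,w_1]$, the term $S_1$ has second derivative $s(1-s)w_1^sw_2^{-1-s}\ge s(1-s)$. It vanishes at $w_1$ together with its first derivative, so $S_1\ge\frac12s(1-s)(w_1-w_2)^2$.

For $z\in[0,1]$,
$$z-\log(1+z)=z^2\int_0^1\frac{t\,dt}{1+tz}\ge(1-\log2)z^2.$$
Taking $z=1-w_1$ gives $S_2\ge\frac3{10}s(1-s)(1-w_1)^2$. By Cauchy–Schwarz,
$$S_1+S_2\ge\tfrac3{16}\,s(1-s)(1-w_2)^2.$$

For $z\in[0,1)$, the function $(1-sz)^{-1/s}=\exp(\sum_{i\ge1}s^{i-1}z^i/i)$ is convex in $s\in[0,1]$ and equals $e^z$ at $s=0$. Thus $T\le s(1-s)\varphi(u_2)$, where
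$$\varphi(u)=\int_0^u\Big[\frac1{1-z}-e^z\Big]dz=\sum_{i\ge3}\Big(\frac1i-\frac1{i!}\Big)u^i.$$
For $0<u\le\log2$,
$$\varphi(u)\le\varphi(\log2)\Big(\frac u{\log2}\Big)^3\le\varphi(\log2)\,(e^u-1)^2.$$
The first inequality follows from the series. The second holds because $(e^u-1)^2/u^3$ decreases on this interval, as $2u/(1-e^{-u})\le4\log2<3$.

Finally, $e^{u_2}-1=1-w_2$ and $\varphi(\log2)=-\log(1-\log2)-1<0.182<3/16$. Hence $T\le S_1+S_2$. □

**Lemma 10.** *For $q\in\Delta_c$, $\rho,\rho'\in\Delta^\circ$ and $s\in[0,1]$,*
$$s\big[D_{\mathrm{KL}}(q\|\rho')+\kappa(\rho')\big]\ge s^2\kappa^{\mathrm{JS}}(\rho')+(1-s)\big[s\kappa^{\mathrm{JS}}(\rho)-D_{\mathrm{KL}}(q\|\rho)\big].$$

*Proof.* By continuity, assume $0<s<1$. Let $t\in\mathcal T$ attain equation 8 for $\rho'$. Its entries are positive. Since $J(\cdot,t)\ge\kappa^{\mathrm{JS}}$, it suffices to show
$$D_{\mathrm{KL}}(t\|\rho')+D_{\mathrm{KL}}(q\|\rho')+\tfrac{1-s}sD_{\mathrm{KL}}(q\|\rho)\ge sJ(\rho',t)+(1-s)J(\rho,t).\tag{12}$$

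Write each KL divergence as a sum of terms $d(a,a')=a\log(a/a')-a+a'$. These satisfy $d(a,a')\ge a\log z-a'(z-1)$ for all $z>0$. Fix a label $y$ and put
$$w_1=\frac{2t_y}{\rho'_y+t_y},\qquad w_2=\frac{2t_y}{\rho_y+t_y},\qquad u_i=\log(2-w_i).$$
Apply the bound on $d$ to the three terms on the left of equation 12, with
$$z=w_1^sw_2^{1-s},\qquad z=(1-su_2)^{-(1-s)/s},\qquad z=1-su_2,$$
respectively. The terms containing $q_y$ cancel, so label $y$ contributes at least
$$st_y\log w_1+(1-s)(t_y\log w_2+\rho_yu_2)+\rho'_y\big[2-w_1^sw_2^{1-s}-(1-su_2)^{-(1-s)/s}\big].$$
By Lemma 9, the bracket is at least $su_1$. The resulting lower bound is
$$s(t_y\log w_1+\rho'_yu_1)+(1-s)(t_y\log w_2+\rho_yu_2),$$
which is the contribution of $y$ to the right side of equation 12. □

### C.2 Proof of Theorem 3

*(a)* Fix a table $q$. For $s\in[0,1]$, define
$$I_x(s)=\sup_{\rho\in\Delta^\circ}\big[s\kappa^{\mathrm{JS}}(\rho)-D_{\mathrm{KL}}(q_x\|\rho)\big].$$
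Each $I_x$ is nondecreasing and continuous, because $0\le\kappa^{\mathrm{JS}}\le2\log2$. Also $I_x(0)=0$.

There is a $\xi\in\Delta_m$ for which all $I_x(\xi_x)$ equal a common value $I$. To see this, add $\delta s$ to each function to make it strictly increasing. The sum of the inverse functions is then continuous. It is $0$ at level $0$ and at least $1$ at level $\min_xI_x(1)+\delta$, so it equals $1$ at some level. Let $\delta\to0$ along a convergent subsequence of the resulting allocations.

Now fix $\theta$ and let $x_0$ minimize $\xi_x\kappa(\theta_x)$. For $x\ne x_0$, the definition of $I_x$ gives
$$\xi_xD_{\mathrm{KL}}(q_x\|\theta_x)\ge\xi_x^2\kappa^{\mathrm{JS}}(\theta_x)-\xi_xI.$$
For $x_0$, take the supremum over $\rho$ in Lemma 10:
$$\xi_{x_0}D_{\mathrm{KL}}(q_{x_0}\|\theta_{x_0})+G_\theta(\xi)\ge\xi_{x_0}^2\kappa^{\mathrm{JS}}(\theta_{x_0})+(1-\xi_{x_0})I.$$
When these inequalities are summed, the terms in $I$ cancel. By Cauchy–Schwarz,
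$$\mathrm{KL}_\xi(q\|p_\theta)+G_\theta(\xi)\ge\sum_x\xi_x^2\kappa^{\mathrm{JS}}(\theta_x)\ge\Big(\sum_x\frac1{\kappa^{\mathrm{JS}}(\theta_x)}\Big)^{-1}.$$
This is equation 2.

*(b)* Suppose that $\Gamma_f$ is attainable, and fix $\rho,\rho'\in\Delta^\circ$. Apply equation 2 at $q=(\rho,\dots,\rho)$. Some bin has $\xi_x\le1/m$. Let $\theta$ equal $\rho'$ in this bin and $\rho$ elsewhere. Then
$$D_{\mathrm{KL}}(\rho\|\rho')+\kappa(\rho')\ge m\Big(\frac{m-1}{f(\rho)}+\frac1{f(\rho')}\Big)^{-1}.\tag{13}$$
The right side tends to $f(\rho)$ as $m\to\infty$. By equation 8, for every $t\in\mathcal T$,
$$f(\rho)\le D_{\mathrm{KL}}(\rho\|\rho')+D_{\mathrm{KL}}(t\|\rho').$$
Letting $\rho'\to(\rho+t)/2$ gives $f(\rho)\le J(\rho,t)$, and hence $f\le\kappa^{\mathrm{JS}}$.

*(c)* Take $f=\kappa$ in equation 13. Obtain $\rho'$ from $\rho$ by moving a little mass from the top class to a second most likely class. Then $\kappa(\rho')=\kappa(\rho)-\delta$ with $\delta>0$ and $D_{\mathrm{KL}}(\rho\|\rho')=O(\delta^2)$. Equation 13 becomes $-\delta\ge-\delta/m+O(\delta^2)$, which fails for $m\ge2$ and small $\delta$. □

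### C.3 Relation to the Posterior-Averaged Rate

For decreasingly ordered $\rho$, RAL's rate at $\sigma=1$ is $\inf_{t_2\ge t_1}J(\rho,t)$. If $t_2\ge t_1$, the segment from $\rho$ to $t$ meets $\mathcal T$. Since $J(\rho,\cdot)$ is convex and vanishes at $\rho$, this gives $\kappa^{\mathrm{JS}}(\rho)\le J(\rho,t)$.

Conversely, $\rho_y$ and $t_y$ interact in $J$ only through a concave function of $\rho_y+t_y$. Sorting $t\in\mathcal T$ in decreasing order therefore does not increase $J$, and it gives $t_1=t_2$. The two rates agree.

## D Binary Linear Probes

We prove Proposition 4. Let $\ell_\theta(x)$ denote the log-odds, which are linear in $\theta$. Put $\psi(u)=\min(u^2,4H^2)$, and let $d(u',u)$ be the KL divergence of the Bernoulli law with log-odds $u'$ from the one with log-odds $u$.

The ratio $d(u',u)/\psi(u'-u)$ extends to a positive continuous function of $(u',u)\in[-\infty,\infty]\times[-H,H]$. It therefore lies between constants $a_-,a_+>0$ that depend only on $H$. Define
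$$S_\xi(\delta)=\sum_x\xi_x\psi(\ell_\delta(x)),\qquad T_\theta(\xi)=\inf\big\{S_\xi(\delta):|\ell_\delta(x)|\ge|\ell_\theta(x)|\text{ for some }x\in\mathcal E\big\}.$$
Since $S_\xi$ is even and continuous, $a_-T_\theta\le G_\theta\le a_+T_\theta$. Since $\psi(tu)\le t^2\psi(u)$ for $t\ge1$,
$$|\ell_\theta|\le t|\ell_{\theta'}|\text{ on }\mathcal E,\ \ t\ge1\quad\Longrightarrow\quad T_\theta\le t^2\,T_{\theta'}.\tag{14}$$

Fix $\vartheta\in\Theta$, and let $\xi$ maximize $T_\vartheta$, with value $T^\star$. For $\theta\in\Theta$, put $\delta=\theta-\vartheta$ and $z=\max_{x\in\mathcal E}|\ell_\delta(x)|/|\ell_\vartheta(x)|$. Equation 14 gives
$$\max_{\xi'}T_\theta(\xi')\le(1+z)^2T^\star,\qquad T_\theta(\xi)\ge(1-z)_+^2T^\star.$$
Because $|\ell_\delta|\le2H$, for $z>0$ we also have
$$S_\xi(\delta)=\sum_x\xi_x\ell_\delta(x)^2\ge z^2S_\xi(\delta/z)\ge z^2T^\star.$$
The bound $S_\xi(\delta)\ge z^2T^\star$ is trivial for $z=0$. Since $5(z^2+(1-z)_+^2)\ge(1+z)^2$,
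$$\mathrm{KL}_\xi(p_\vartheta\|p_\theta)+G_\theta(\xi)\ge a_-\big(z^2+(1-z)_+^2\big)T^\star\ge\frac{a_-}{5a_+}G^\star_\theta.$$

Every point of the convex hull of $\Theta$ is a limit of points of $\Theta$. Passing to a convergent subsequence of the corresponding $\xi$ extends the inequality to that point. Theorem 2 now applies with $a_H=a_-/(5a_+)$. □

## E Untempered Reflection and Observed Labels

### E.1 Proof of Proposition 6

Take $c=K$, instances $0,1,\dots,K$, and $\mathcal E=\{1,\dots,K\}$. For each $i\in\{1,\dots,K\}$, the classifiers $h_i^-$ and $h_i^+$ both give instance $0$ the label $i$. They give all other instances the label $1$, except that $h_i^+(i)=2$. By Proposition 1(c),
$$G_{h_i^+}(\nu)=\kappa\nu_i,\qquad G_{h_i^-}(\nu)=\kappa\min\Big\{\nu_i,\ \nu_0+\min_{j\notin\{0,i\}}\nu_j\Big\}.$$

*The optimum.* Let $P_i$ be the label distribution of instance $0$ under $h_i^\pm$. For $i\ne j$, the Bhattacharyya coefficient of $P_i$ and $P_j$ is $e^{-\kappa}$. Jensen's inequality then gives $D_{\mathrm{KL}}(q_0\|P_i)+D_{\mathrm{KL}}(q_0\|P_j)\ge2\kappa$ for every table $q$. So there is an $i$ with $D_{\mathrm{KL}}(q_0\|P_j)\ge\kappa$ for all $j\ne i$.

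Put $\xi_0=\xi_i=1/2$. Then $G_{h_i^\pm}(\xi)=\kappa/2$, and every other model has $\mathrm{KL}_\xi(q\|p_\theta)\ge\kappa/2$. Hence $V\ge\kappa/2$.

*Reflection.* Let $h_1^-$ be the true model. The reciprocal of its posterior probability is a nonnegative martingale. By Ville's inequality, with probability at least $1/2$ this posterior probability never falls below half its prior value. On this event, we show by induction over the cycles that
$$\min_{i\ge1}\nu_i\ge|\nu|/K-o(n),\tag{15}$$
with deterministic error terms. This holds after the initial batch, where $|\nu|=o(n)$.

Equation 15 implies $\nu_0=o(n)$. The models $h_i^-$ differ only at instance $0$, so each has posterior probability $e^{-o(n)}$. By the formulas for $G$, the reflection score of an extended design $\nu'$ is $\exp(-\kappa\min_{i\ge1}\nu'_i+o(n))$, uniformly in the batch. A batch spread evenly over $1,\dots,K$ preserves equation 15, so every minimizing batch does too.

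After the fixed number of cycles, $\nu_1\le n/K+o(n)$. Thus $\mathcal R_{h_1^-}(n)\ge\frac12e^{-\kappa n/K-o(n)}$. □

### E.2 Proof of Proposition 7

Draw an infinite sequence of labels for each instance in advance, and let the strategy read them in order. For a count array $N$ with design $\nu(N)$, let $P(N)$ be the probability that the strategy ends with $N$. Let $R(N)\le1$ be the risk of the classifier trained on $N$.

The strategy can end with $N$ only if, for every $x$, the first $\nu_x(N)$ labels of $x$ have the counts in $N$. Hence $P(N)$ is at most the probability of $N$ under the fixed design $\nu(N)$. This gives $P(N)R(N)\le r_\theta(\nu(N))$. By Cauchy–Schwarz,
$$\Big(\sum_NP(N)R(N)\Big)^2\le(n+1)^{mc}\sum_N\big(P(N)R(N)\big)^2\le(n+1)^{mc}\sum_NP(N)\,r_\theta(\nu(N)).$$
The left side is $\mathcal R^{\mathrm{obs}}_\theta(n)^2$, and the last sum is $\mathcal R_\theta(n)$. □
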